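# Merged Mean-Field Networks Are Jointly Trained Networks: A Total Variation Equivalence and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nitanda et al. (2025) proposed training $M$ two-layer networks of width $N$ independently by mean-field Langevin dynamics and pooling their neurons. We ask whether the pooled network can be told apart from a network trained at width $MN$ in the first place. Let $\beta$ be the normalized inverse temperature. We prove that, at stationarity and for every $M$, the merged network is within total variation $O(\beta/\sqrt N)$ of a jointly trained network with a slightly modified regularizer. Without the modification, the worst-case distance is of order $\min\{1,\beta\sqrt{M/N}\}$. The constants are universal, so neither the dimension, the sample size, nor a log-Sobolev constant enters. We also find the exact limit of the distance at the threshold $M\asymp N$, and show that entire training trajectories are indistinguishable when $M=o(N)$.

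## 1 Introduction

A *mean-field neural network* (MFNN) with neurons $\mathbf x=(x^1,\dots,x^N)$ computes $z\mapsto\frac1N\sum_i h(x^i,z)$. It depends on $\mathbf x$ only through the empirical distribution $\rho_{\mathbf x}$. Training it by noisy gradient descent at temperature $\lambda$ gives *mean-field Langevin dynamics* (MFLD). At infinite width, MFLD converges to the minimizer $\mu_*$ of an entropy-regularized convex objective (Nitanda et al., 2022; Chizat, 2022). The effect of finite width is the subject of *propagation of chaos* (PoC) (Chen et al., 2022; Suzuki et al., 2023; Nitanda, 2024).

Nitanda et al. (2025) used PoC to analyze a model ensemble, in which $M$ networks of width $N$ are trained independently and their $K=MN$ neurons are put into one network. For a fixed budget $K$, their error bound is smallest at $M\asymp(\lambda K)^{1/3}$. This suggests that merging produces a different, and better, network than training all $K$ neurons together.

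We therefore compare the two procedures with each other, rather than each with $\mu_*$:

> *Given all the weights of a network, can one tell whether it was merged? If so, what training problem does the merged network solve?*

Both questions have precise answers. Merging is undetectable for $M\ll\lambda^2N$. For every larger $M$, its only detectable effect is a penalty of order $1/N$ on individual neurons.

### 1.1 Contributions

PoC estimates compare a particle system with independent particles. That comparison cannot settle our question, because the full law of the jointly trained network stays a constant distance from $\mu_*^{\otimes K}$. We instead compare the conditional laws of one neuron given all the others. In a merged network, this law is an average over a hidden partition of the neurons into the $M$ original networks. Our main device is an exchange identity that evaluates this average with an error that decreases in $M$.

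- We show that for every $M$, merging is equivalent in total variation to joint training with a modified regularizer that does not depend on $M$ (Theorem 1).
- We determine the worst-case distance to unmodified joint training up to universal constants, simultaneously in $M$, $N$ and $\lambda$ (Theorem 2). For a fixed problem we compute its exact limit (Theorem 3). We also improve the stationary model approximation bound of Nitanda et al. (2025) (Corollary 1).
- We prove that training trajectories on a fixed time interval are within relative entropy $O(M/N)$, without assuming convexity of the loss (Theorem 4).

### 1.2 Notations

We write $\mu(f)=\int f\,d\mu$. The tuple $\mathbf x^{-i}$ omits $x^i$, and $\mathbf x^{i\to x}$ replaces it by $x$. Total variation $\mathrm{TV}$ takes values in $[0,1]$, and $\mathrm{Ent}$ is the negative entropy. On the space $\mathbb R^n$ of predictions we use
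$$u\cdot v=\tfrac1n\sum_a u_av_a,\qquad |u|^2=u\cdot u,\qquad |u|_1=\tfrac1n\sum_a|u_a|,\qquad |u|_\infty=\max_a|u_a|.$$
The constants $c,C,C_0$ are universal, and $C_0$ is taken sufficiently large. Except in Theorem 3 and its proof, $O(\cdot)$ in statements and proofs hides only universal constants. We write $O_p(t)$ for a random variable whose $L^p$ norm $\|\cdot\|_p$ is at most $Ct$.

## 2 Preliminaries

This section fixes the setting and recalls the closest results. Appendix B discusses further related work and the origin of the techniques.

### 2.1 Problem setting

Given data $(z_a,y_a)_{a=1}^n$, losses $\ell_a=\ell(\cdot,y_a)$ and a strongly convex regularizer $r$ on $\mathbb R^d$, let
$$F_0(\mu)=\frac1n\sum_{a=1}^n\ell_a\big(\mu(h(\cdot,z_a))\big),\qquad F(\mu)=F_0(\mu)+\mu(r),\qquad \mathcal L=F+\lambda\,\mathrm{Ent}.$$

**Assumption 1.** We have $|h|\le R$. Each $\ell_a$ is convex and $C^3$, with $|\ell_a''|\le L$ and $|\ell_a'''|\le L/R$ on $[-R,R]$.

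This is Example 1 of Nitanda et al. (2025) with one more derivative. It covers the squared and logistic losses. Section 4.2 shows that a Lipschitz first derivative alone is not enough. Throughout, we set
$$\beta=\max\{1,LR^2/\lambda\},\qquad \epsilon=\beta/N,\qquad K=MN.$$

It is convenient to normalize the problem. Let $\gamma\propto e^{-r/\lambda}$, and put
$$\varphi(x)=\big(h(x,z_a)/R\big)_a,\qquad G_a(t)=\frac{\ell_a(Rt)}{\lambda\beta},\qquad G(u)=\frac1n\sum_aG_a(u_a).$$
Then $F_0(\mu)/\lambda=\beta G(\mu(\varphi))$, and on $[-1,1]$ we have $0\le G_a''\le1$ and $|G_a'''|\le1$. We write $\nabla G(u)=(G_a'(u_a))_a$ and $H(u)=\mathrm{diag}(G_a''(u_a))$.

The *proximal Gibbs distribution* of $\mu$ is
$$\hat\mu\propto\exp\big(-\beta\nabla G(\mu(\varphi))\cdot\varphi\big)\,\gamma.$$
The minimizer $\mu_*$ of $\mathcal L$ is characterized by $\mu_*=\hat\mu_*$. It satisfies the entropy sandwich (Nitanda et al., 2022; Chizat, 2022):
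$$\lambda\,\mathrm{KL}(\mu\|\mu_*)\le\mathcal L(\mu)-\mathcal L(\mu_*)\le\lambda\,\mathrm{KL}(\mu\|\hat\mu).\tag{1}$$

### 2.2 Mean-field Langevin dynamics and model ensemble

At width $N$, MFLD is the system
$$dX^i_t=-\nabla\frac{\delta F(\rho_{\mathbf X_t})}{\delta\mu}(X^i_t)\,dt+\sqrt{2\lambda}\,dW^i_t,\qquad i=1,\dots,N.\tag{2}$$
With $s=s(\mathbf x)=\rho_{\mathbf x}(\varphi)$, its stationary law is
$$P_N(d\mathbf x)\propto e^{-N\beta G(s)}\,\gamma^{\otimes N}(d\mathbf x).$$
For a bounded function $w$, we write $P^w_N$ for the same law with $r$ replaced by $r+\lambda w$.

**Definition 1.** The *merged law* $Q_{M,N}$ is obtained by drawing $M$ independent samples from $P_N$ and listing their $K$ neurons in uniformly random order.

Both $Q_{M,N}$ and $P^w_K$ are exchangeable. Their distance therefore equals the distance between the two laws of $\rho_{\mathbf x}$. It bounds the distance between the laws of any statistic of the network, such as the test error.

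In the limit of long training and small step size, Theorem 3 of Nitanda et al. (2025) gives
$$\mathbb E_{Q_{M,N}}\big[(\rho_{\mathbf X}-\mu_*)(h(\cdot,z))\big]^2\le CR^2\Big(\frac1{MN}+\frac1M\sqrt{\frac\beta N}+\frac\beta N\Big).\tag{3}$$

Sharper results are known for a few neurons at a time. Lacker (2022) and Ren and Wang (2024) bound the relative entropy of $k$-particle marginals by a model-dependent multiple of $k^2/N^2$, and Arnese and Lacker (2026) treat the dynamics. Sharrock et al. (2026) compute the $1/N$ term of the one-particle marginal. These results concern marginals, whereas we compare the joint laws of all $K$ neurons.

## 3 Main Result I: Merging Is Joint Training with a Modified Regularizer

We need three lemmas. The first two describe a single network and are proved in Appendix A.1. Let $\nu_i=\nu_{i|-i}(\cdot|\mathbf x^{-i})$ be the conditional law of neuron $i$ under $P_N$, and put
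$$D_if(\mathbf x,x)=f(\mathbf x^{i\to x})-f(\mathbf x),\qquad \mathcal E(f)=\sum_i\mathbb E_{P_N}\mathrm{Var}_{\nu_i}(f).$$

**Lemma 1 (Variance inequalities).** *Suppose Assumption 1 holds and $N\ge C_0\beta^2$. Then the following hold under $P_N$, for any reference probability measure $\gamma$.*

*(a) $d\nu_i/d\hat\rho_{\mathbf x}=1+O(\epsilon)$ uniformly.*

*(b) $\mathrm{Var}(f)\le2\mathcal E(f)$ for all $f\in L^2(P_N)$.*

*(c) Suppose a bounded function $\Phi$ satisfies, for all $i,\mathbf x,x$,*
$$\Big|D_i\Phi(\mathbf x,x)-\tfrac1N\,v(\mathbf x)\cdot H(s)\big(\varphi(x)-\varphi(x^i)\big)\Big|\le e(\mathbf x).$$
*Then $\mathrm{Var}(\Phi)\le C\big(\mathbb E|v|^2/(N\beta)+N\,\mathbb E e^2\big)$.*

Part (c) gains a factor $1/\beta$ over (b) in the directions that the loss penalizes. This gain gives the optimal dependence on $\lambda$ in Theorem 2.

Let $\nu=\nu^{(N)}$ be the one-neuron marginal of $P_N$, and set $\bar s=\nu(\varphi)$ and $\bar H=H(\bar s)$. Let $s_1,\dots,s_M$ be the normalized predictions of $M$ independent samples from $P_N$. The merged network predicts $S=\frac1M\sum_js_j$.

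**Lemma 2 (Linear response).** *Under the conditions of Lemma 1, let $q$ be a probability measure on $\mathbb R^d$, and define the random probability measure*
$$q^S\propto\exp\big(-\beta\varphi\cdot(\nabla G(S)-\nabla G(\bar s))\big)\,q.$$
*Then for every $M\ge1$ and every $x$,*
$$\frac{dq^S}{dq}(x)=1-\beta\big(\varphi(x)-q(\varphi)\big)\cdot\bar H(S-\bar s)+O_4(\epsilon/M).$$
*The linear term is $O_4(\sqrt{\epsilon/M})$.*

The third lemma handles the hidden partition. In our application, $X_j$ is the first neuron of network $j$, and $Y_j$ consists of its other neurons. We remove $X_1$, forget which $X_j$ belongs with which $Y_j$, and ask which $Y_j$ has lost its partner.

**Lemma 3 (Missing partner).** *Let $(X_j,Y_j)_{j=1}^M$ be independent copies of a pair $(X,Y)$ with density $\xi$ relative to the product of its marginals. Suppose $\sup_x\|\xi(x,Y)-1\|_4\le\delta\le1/2$. Let $\mathcal G$ be generated by $X_2,\dots,X_M$ and the multiset $\{Y_1,\dots,Y_M\}$. Then*
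$$\Big\|\mathbb E[f(Y_1)|\mathcal G]-\frac1M\sum_{j=1}^Mf(Y_j)\Big\|_2\le\frac{8\delta\,\|f(Y)\|_4}{\sqrt M}.$$

*Proof.* Put $\zeta=\xi-1$ and $\mathcal Tg(y)=\mathbb E[\zeta(X,y)g(Y)]$. The function $\zeta$ integrates to zero in either variable, so $\mathbb E\,\mathcal Tg(Y)=0$. Minkowski's inequality gives $\|\mathcal Tg\|_4\le\delta\|g\|_4$. Hence $g-\mathcal Tg=f$ has a solution with $\|g\|_4\le2\|f\|_4$.

The vector $(X_2,\dots,X_M,Y_1,\dots,Y_M)$ has density $\prod_{j\ge2}\xi(X_j,Y_j)$ relative to the product of its marginals. Fix $k\ge2$. After multiplication by $\xi(X_k,Y_1)$, this density is invariant under exchanging $Y_1$ and $Y_k$. Every $\mathcal G$-measurable function is invariant too. Therefore
$$\mathbb E\big[\xi(X_k,Y_1)\big(g(Y_1)-g(Y_k)\big)\,\big|\,\mathcal G\big]=0.\tag{4}$$
The variable inside the expectation equals $f(Y_1)-f(Y_k)+V_k$, where
$$V_k=\zeta(X_k,Y_1)\big(g(Y_1)-g(Y_k)\big)+\mathcal Tg(Y_1)-\mathcal Tg(Y_k).$$
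Given $Y_1$, the variables $V_2,\dots,V_M$ are independent and centered. Moreover $\|V_k\|_2\le4\delta\|g\|_4$. Summing (4) over $k$ and dividing by $M$, we find that the difference in the statement equals $-\mathbb E[\frac1M\sum_{k\ge2}V_k|\mathcal G]$. Its $L^2$ norm is at most $4\delta\|g\|_4/\sqrt M$. ∎

We now define the modification of the regularizer:
$$w_N=\log\frac{d\hat\nu}{d\nu}.\tag{5}$$
With this choice, $\nu$ is the infinite-width optimum for the regularizer $r+\lambda w_N$.

**Theorem 1 (Merging is joint training).** *Suppose Assumption 1 holds and $N\ge C_0\beta^2$. Then $\|w_N\|_\infty\le C\beta/N$, and*
$$\sup_{M\ge1}\ \mathrm{TV}\big(Q_{M,N},\,P^{w_N}_{MN}\big)\le\frac{C\beta}{\sqrt N}.$$

*Proof.* **Step 1: reduction to conditional laws.** Suppose a law $P$ on $K$ neurons satisfies Lemma 1(b), and let $Q\ll P$. Denote their one-neuron conditional densities by $p_i$ and $q_i$. For $f=\sqrt{dQ/dP}$ we have
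$$\mathrm{TV}(Q,P)^2\le1-(\mathbb E_Pf)^2=\mathrm{Var}_P(f).$$
The $i$-th term of $\mathcal E(f)$ equals $\mathbb E_Q[1-(\int\sqrt{q_ip_i})^2]$. Since $1-t^2\le2(1-t)$, it follows that
$$\mathrm{TV}(Q,P)^2\le2\sum_{i=1}^K\mathbb E_Q\int(\sqrt{q_i}-\sqrt{p_i})^2.\tag{6}$$
This applies to $P=P_K^{w_N}$, because $K\ge C_0\beta^2$ and the reference measure in Lemma 1 is arbitrary.

**Step 2: one network.** Apply Lemma 2 with $M=1$ and $q=\hat\nu$, so that $q^s=\hat\rho_{\mathbf X}$. The linear term is centered, so $\mathbb E[d\hat\rho_{\mathbf X}/d\hat\nu]=1+O(\epsilon)$. Since $\nu=\mathbb E\,\nu_1$, Lemma 1(a) gives
$$d\nu/d\hat\nu=1+O(\epsilon).\tag{7}$$
This proves the bound on $w_N$.

Write network $j$ as $(X_j,Y_j)$, as before Lemma 3. Then $\xi(\cdot,Y_j)$ is the conditional density of $X_j$ relative to $\nu$. Set $l(x,u)=\beta(\varphi(x)-\bar s)\cdot\bar H(u-\bar s)$. By (7) and Lemma 1(a), we have $\xi(\cdot,Y_j)=(1+O(\epsilon))\,d\nu^{s_j}/d\nu$. Lemma 2 with $q=\nu$ now yields
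$$\xi(x,Y_j)=1-l(x,s_j)+O_4(\epsilon)=1+O_4(\sqrt\epsilon).\tag{8}$$
The $O_4(\epsilon)$ remainders are independent across $j$. They are also centered, since $\mathbb E\,\xi(x,Y_j)=1$ and $\mathbb E\,l(x,s_j)=0$.

**Step 3: the merged network.** Apply Lemma 3 with $f=\xi(x,\cdot)-1$ and $\delta=C\sqrt\epsilon$, and then average (8) over $j$. This gives
$$\mathbb E[\xi(x,Y_1)|\mathcal G]=\frac1M\sum_j\xi(x,Y_j)+O_2\Big(\frac\epsilon{\sqrt M}\Big)=1-l(x,S)+O_2\Big(\frac\epsilon{\sqrt M}\Big).\tag{9}$$

Let $\mathcal G_0\subset\mathcal G$ be generated by the multiset of the $K-1$ neurons other than $X_1$. The permutations preserving $P_N^{\otimes M}$ act transitively on the neurons. Hence the pair formed by the first neuron and the multiset of the others has the same law before and after shuffling. The conditional density of $Q_{M,N}$ relative to $\nu$ is therefore
$$q_1(x)=\mathbb E[\xi(x,Y_1)|\mathcal G_0].$$

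**Step 4: the jointly trained network.** Let $p_1$ be the conditional density of $P_K^{w_N}$ relative to $\nu$, evaluated at the same $K-1$ neurons. It is $\mathcal G_0$-measurable. By (5), the proximal Gibbs distribution of the merged network for the modified problem is exactly $\nu^S$. Lemma 1(a) at width $K$ and Lemma 2 give
$$p_1(x)=1-l(x,S)+O_4(\epsilon/M)=1+O_4(\sqrt{\epsilon/M}).$$
Subtracting this from (9) and conditioning on $\mathcal G_0$, we obtain $\|q_1(x)-p_1(x)\|_2\le C\epsilon/\sqrt M$.

Considering the cases $p_1\ge1/2$ and $p_1<1/2$ separately shows that
$$(\sqrt{q_1}-\sqrt{p_1})^2\le2(q_1-p_1)^2+4|q_1-p_1|\,(p_1-1)^2.$$
For each $x$, the right side has expectation at most $C\epsilon^2/M$. By (6) and exchangeability,
$$\mathrm{TV}(Q_{M,N},P_K^{w_N})^2\le CK\epsilon^2/M=C\beta^2/N.\qquad∎$$

The uniformity in $M$ is the main content of the theorem. An observer who sees arbitrarily many neurons can estimate their distribution arbitrarily well. Even so, for $N\gg\beta^2$, that observer cannot detect that the neurons were trained in separate groups.

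Runs that are discretized or stopped at a finite time are covered by the triangle inequality, after adding their distances from stationarity.

## 4 Main Result II: The Threshold for Detecting a Merge

We now compare merging with joint training under the *same* regularizer. Proofs not given here are in Appendices A.2 and A.3.

### 4.1 Sharp non-asymptotic bound

**Theorem 2.** *Under Assumption 1, for all $M,N\ge1$,*
$$\mathrm{TV}(Q_{M,N},P_{MN})\le C\beta\sqrt{M/N}.$$
*Conversely, let $M\ge2$ and $N\ge LR^2/\lambda\ge1$. Then there is a problem with tanh neurons, squared loss and $L_2$-regularization that satisfies Assumption 1 and has*
$$\mathrm{TV}(Q_{M,N},P_{MN})\ge c\min\{1,\beta\sqrt{M/N}\}.$$

*Proof of the upper bound.* If $N<C_0\beta^2$, the bound is trivial for $C\ge\sqrt{C_0}$. Otherwise $\|w_N\|_\infty\le C\epsilon$, so the conditional densities of $P_K^{w_N}$ and $P_K$ have ratio $1+O(\epsilon)$. Then (6) gives
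$$\mathrm{TV}(P_K^{w_N},P_K)^2\le CK\epsilon^2=C\beta^2M/N.$$
Combining this with Theorem 1 finishes the proof. ∎

Thus a budget of $K$ neurons can be split among $o(\sqrt K/\beta)$ workers that never communicate, with a vanishing change in the law of the result. In the worst case, no larger number of workers has this property.

At the split $M\asymp(K/\beta)^{1/3}$ that minimizes (3), the distance is $O(\beta^{2/3}K^{-1/6})$. For large $K$, the advantage of this split over $M=1$ is therefore a feature of the bound (3). The errors of the two networks have asymptotically the same distribution.

The estimates above also give a better bound.

**Corollary 1.** *Under the conditions of Theorem 1, for every $M$ and $z$,*
$$\mathbb E_{Q_{M,N}}\big[(\rho_{\mathbf X}-\mu_*)(h(\cdot,z))\big]^2\le\frac{2R^2}{MN}+\frac{CR^2\beta^2}{N^2}.$$

*Proof.* By Lemma 1(b), each of the $M$ independent predictions has variance at most $2R^2/N$. By (1) and (7),
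$$\mathrm{KL}(\nu\|\mu_*)\le\mathrm{KL}(\nu\|\hat\nu)\le\chi^2(\nu\|\hat\nu)\le C\epsilon^2.$$
Pinsker's inequality then bounds the squared bias by $CR^2\epsilon^2$. ∎

The bound is $O(R^2/K)$ for all $M\le c\sqrt K/\beta$, whereas the best value of (3) has order $R^2(\beta/K)^{2/3}$. A bias of order $1/N$ at fixed $\lambda$ was already known (Section 2.2). The corollary adds an explicit constant that is linear in $1/\lambda$.

### 4.2 The added regularizer and the critical window

In this subsection the problem and $\lambda$ are fixed, and matrix products are the ordinary ones. Put $\mathbf h(x)=(h(x,z_a))_a$ and
$$\Sigma_\mu=\mathrm{Cov}_\mu(\mathbf h),\qquad A_\mu=\frac1{n\lambda}\mathrm{diag}\big(\ell_a''(\mu(\mathbf h)_a)\big),\qquad \Omega(\mu)=\frac12\log\det(I+\Sigma_\mu A_\mu).$$
Sharrock et al. (2026) showed that $\Omega$ governs the bias of the one-particle marginal. Combined with Theorem 1, their result describes the law of the whole merged network.

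Let $\omega=\frac{\delta\Omega(\mu_*)}{\delta\mu}$, normalized by $\mu_*(\omega)=0$. Write $\Sigma,A$ for the two matrices at $\mu_*$, and set
$$\bar{\mathbf h}=\mathbf h-\mu_*(\mathbf h),\qquad\Gamma=A(I+\Sigma A)^{-1},\qquad m=\mu_*(\omega\bar{\mathbf h}),\qquad\sigma^2=\mu_*(\omega^2)-m^\top\Gamma m.$$

**Theorem 3.** *Suppose Assumption 1 holds and each $\ell_a$ is $C^\infty$. Then $w_N=\omega/N+O(N^{-2})$ in $L^\infty(\mu_*)$. If $\omega$ is not almost everywhere zero, then $\sigma>0$, and as $N\to\infty$ with $M/N\to\varkappa\in[0,\infty]$,*
$$\mathrm{TV}(Q_{M,N},P_{MN})\longrightarrow\operatorname{erf}\big(\sigma\sqrt{\varkappa/8}\big).$$

For the loss $\frac12(u-y)^2$,
$$\omega(x)=\tfrac12\,\bar{\mathbf h}(x)^\top(\Sigma+n\lambda I)^{-1}\bar{\mathbf h}(x)-\text{const}.$$
This is half the ridge leverage score of the neuron among the learned features. Merging therefore acts as a penalty on neurons whose outputs the other neurons cannot easily reproduce.

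**Remark.** Suppose $A\Sigma\ne0$. The proof shows that under $P_K$, the vector $\sqrt K\rho_{\mathbf X}(\bar{\mathbf h})$ is asymptotically Gaussian with covariance $\Sigma-\Sigma\Gamma\Sigma\ne\Sigma$. Hence $\mathrm{TV}(P_K,\mu_*^{\otimes K})$ does not tend to zero. The merged network reproduces the correlations created by joint training, even though neurons from different members were trained independently.

**Remark.** Convexity and a Lipschitz derivative do not suffice for Theorem 2. Take $n=d=1$, $h=\tanh x$, $\ell(u)=\frac12u_+^2$ and a centered Gaussian $\gamma$. By the central limit theorem, $\sqrt N\rho_{\mathbf X}(h)$ converges under $P_N$ to a centered Gaussian law reweighted by $e^{-u_+^2/2\lambda}$. This limit has some mean $m_0<0$. For $M=2$, the statistic $\sqrt K\rho_{\mathbf X}(h)$ therefore has a limit with mean $\sqrt2m_0$ under merging and mean $m_0$ under joint training. So the distance does not vanish.

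### 4.3 Training trajectories

A merge may be undetectable even to an observer who watches all the weights throughout training. Run (2) from i.i.d. initial neurons. Let $\mathbb P_K^T$ be the law of the paths on $[0,T]$ at width $K$. Let $\mathbb Q_{M,N}^T$ be the law of the shuffled paths of $M$ independent runs at width $N$, with the same initial distribution.

Let $s_t,s_t'$ be the normalized predictions of two independent runs at width $N$. We measure their disagreement by
$$D_T=\max\Big\{1,\ \sup_{t\le T}\sqrt N\,\big\||s_t-s'_t|\big\|_4\Big\}.$$

**Theorem 4.** *Suppose Assumption 1 holds, except that the losses need not be convex. Suppose also that $\|\nabla_xh\|\le R'$, and that $\nabla r$ and each $\nabla_xh(\cdot,z_a)$ are Lipschitz. With $\tau=(LRR')^2T/\lambda$,*
$$\mathrm{KL}\big(\mathbb Q^T_{M,N}\,\|\,\mathbb P^T_{MN}\big)\le C\,D_T^4\,\tau(1+\tau)\,\frac MN.$$
*Moreover, $D_T\le C'e^{C'T}$ for a problem-dependent constant $C'$ independent of $N$ and $T$.*

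## Conclusion and Discussion

Once the width exceeds $\beta^2$ by a large factor, an ensemble of any size has nearly the law of a single wide network with a modified regularizer. The modification is undetectable when $\beta^2M\ll N$, and this condition is sharp in the worst case. In this wide, stationary regime, any gain or loss from merging can therefore be reproduced by regularizing one network.

Three questions remain open. We do not know whether the rate $\beta/\sqrt N$ in Theorem 1 is optimal when $M$ is large. The bound in Theorem 4 is not uniform in time. Finally, our proofs need bounded neurons, so they do not cover the LoRA experiments of Nitanda et al. (2025), where merging outperformed joint training at equal total rank.

# Appendix

## A Proofs

### A.1 Estimates for a single network (Section 3)

**Proof of Lemma 1.** We use throughout that $1/N\le\epsilon$ and $N\epsilon^2\le1/C_0$. For a configuration $\mathbf x$, abbreviate $\pi=\hat\rho_{\mathbf x}$, $H=H(s)$ and $\tilde\varphi=\varphi-\pi(\varphi)$.

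*Conditional laws.* Replacing at most two neurons changes $s$ to $s+u/N$ with $|u|_\infty\le4$. Taylor's formula gives
$$N\beta\big[G(s+u/N)-G(s)\big]=\beta\nabla G(s)\cdot u+\frac\epsilon2\,u\cdot Hu+O(\epsilon^2).\tag{10}$$
The linear term turns the reference measure $\gamma$ into $\pi$. This proves (a).

Now replace $(x^i,x^j)$ by $(x,x')$, so that $u=\tilde\varphi(x)+\tilde\varphi(x')-\tilde\varphi(x^i)-\tilde\varphi(x^j)$. By (10), the conditional density of these two neurons relative to $\pi\otimes\pi$ is
$$1+\chi(x)+\chi(x')-\epsilon\,\tilde\varphi(x)\cdot H\tilde\varphi(x')+O(\epsilon^2)$$
for a function $\chi$ with $\pi(\chi)=0$ and $\chi=O(\epsilon)$. Each marginal has density $1+\chi+O(\epsilon^2)$.

Let $\kappa_{ij}$ be the density of this two-neuron conditional law relative to the product of its marginals. Then
$$\kappa_{ij}(x,x')=1-\epsilon\,\tilde\varphi(x)\cdot H\tilde\varphi(x')+O(\epsilon^2).\tag{11}$$
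The function $\kappa_{ij}$ is determined by the other $N-2$ neurons. The expansion (11) holds for every value of $(x^i,x^j)$.

*Proof of (b).* Let $\mathcal Af=-\sum_i\int D_if\,d\nu_i$. This operator is a sum of orthogonal projections on $L^2(P_N)$. Hence
$$\mathcal E(f)=\mathbb E[f\mathcal Af]=\frac12\sum_i\mathbb E\,\nu_i\big((D_if)^2\big)$$
and
$$\|\mathcal Af\|_2^2=\mathcal E(f)+\sum_{i\ne j}\mathbb E\iint D_if(\mathbf x,x)\,D_jf(\mathbf x,x')\,\nu_i(dx)\nu_j(dx').\tag{12}$$

We claim that each term of the last sum becomes nonnegative when its integrand is multiplied by $\kappa_{ij}(x,x')$. Condition on the other $N-2$ neurons. The weighted measure of $(x^i,x,x^j,x')$ has density
$$\kappa_{ij}(x^i,x^j)\,\kappa_{ij}(x,x^j)\,\kappa_{ij}(x^i,x')\,\kappa_{ij}(x,x')$$
relative to four copies of the conditional marginal. It is invariant under $x^i\leftrightarrow x$ and under $x^j\leftrightarrow x'$. Averaging $D_if\,D_jf$ over these symmetries gives
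$$\tfrac14\big(f(x,x')-f(x,x^j)-f(x^i,x')+f(x^i,x^j)\big)^2,$$
where the other arguments of $f$ are suppressed. This proves the claim.

Consequently, inserting the factor $1-\kappa_{ij}$ into the integrals in (12) gives a lower bound. Put
$$U_i=H^{1/2}\int\tilde\varphi\,D_if\,d\nu_i,\qquad U=\sum_iU_i,$$
and note that $|U_i|^2\le4\nu_i((D_if)^2)$. By (11) and the Cauchy–Schwarz inequality,
$$\|\mathcal Af\|_2^2\ge\mathcal E(f)+\epsilon\,\mathbb E\Big[|U|^2-\sum_i|U_i|^2\Big]-CN\epsilon^2\mathcal E(f)\ge\frac12\mathcal E(f)+\epsilon\,\mathbb E|U|^2.\tag{13}$$
Thus the spectrum of $\mathcal A$ lies in $\{0\}\cup[1/2,\infty)$. Its kernel consists of the constants, because $P_N$ is equivalent to a product measure. This proves (b).

*Proof of (c).* By (b), we can solve $\mathcal Af=\Phi-\mathbb E\Phi$. Then
$$\mathrm{Var}(\Phi)=\|\mathcal Af\|_2^2=\sum_i\mathbb E\,\mathrm{Cov}_{\nu_i}(D_i\Phi,D_if).$$
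Part (a) gives $|\nu_i(\tilde\varphi)|\le C\epsilon$. The hypothesis on $\Phi$ therefore implies
$$\mathrm{Cov}_{\nu_i}(D_i\Phi,D_if)\le\frac1NH^{1/2}v\cdot U_i+\Big(e+\frac{C\epsilon|v|}N\Big)\nu_i\big((D_if)^2\big)^{1/2}.$$
Sum over $i$, take expectations, and apply the Cauchy–Schwarz inequality and (13). We obtain
$$\|\mathcal Af\|_2^2\le\Big(\frac{\||v|\|_2}{N\sqrt\epsilon}+2\sqrt N\|e\|_2+\frac{C\epsilon\,\||v|\|_2}{\sqrt N}\Big)\|\mathcal Af\|_2.$$
Since $N\sqrt\epsilon=\sqrt{N\beta}$ and $\epsilon\le\beta^{-1/2}$, part (c) follows. ∎

**Proof of Lemma 2.** *Concentration for one network.* Let $Z$ be the centered version of either $\sqrt N$ times a coordinate of $s$, or $\sqrt{N\beta}\,\psi\cdot\nabla G(s)$ for a fixed $\psi$ with $|\psi|_\infty\le2$. We claim that
$$\mathrm{Var}(e^{tZ})\le Ct^2\,\mathbb Ee^{2tZ}\qquad(|t|\le1).\tag{14}$$
In the first case $|D_iZ|\le2/\sqrt N$, and (14) follows from Lemma 1(b). In the second case, Taylor's formula gives
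$$D_ie^{tZ}=e^{tZ}\Big(t\sqrt\epsilon\,\psi\cdot H(s)\big(\varphi(x)-\varphi(x^i)\big)+O(|t|\epsilon)\Big).$$
Lemma 1(c) applies with $v=te^{tZ}\sqrt{N\beta}\,\psi$ and error bound $C|t|\epsilon\,e^{tZ}$. Since $N\epsilon^2\le1$, this gives (14).

We now use the iteration of Aida and Stroock (1994). For small $|t|$, (14) says that $\mathbb Ee^{2tZ}\le(\mathbb Ee^{tZ})^2/(1-Ct^2)$. As $Z$ is bounded and centered, iterating yields
$$\mathbb Ee^{2tZ}\le\prod_{k\ge0}(1-Ct^24^{-k})^{-2^k}.$$
Hence $\mathbb Ee^{c|Z|}\le C$.

*Moments of the average.* For $|\psi|_\infty\le2$ and $u\in[-1,1]^n$,
$$\big|\psi\cdot(\nabla G(u)-\nabla G(\bar s))-\psi\cdot\bar H(u-\bar s)\big|\le|u-\bar s|^2.\tag{15}$$
We claim that
$$\big\|\beta|S-\bar s|^2\big\|_{16}\le\frac{C\epsilon}M,\qquad\big\|\beta\psi\cdot\bar H(S-\bar s)\big\|_{16}\le C\sqrt{\frac\epsilon M},\qquad\mathbb Ee^{32\beta|S-\bar s|_1}\le C.\tag{16}$$

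For the first bound, apply the Marcinkiewicz–Zygmund inequality to each coordinate of $S-\bar s$, and then Minkowski's inequality. For the second bound with $M=1$, use (15), subtract expectations, and apply the concentration of the second type of $Z$. The Marcinkiewicz–Zygmund inequality extends it to all $M$. The third bound follows from Jensen's inequality over coordinates and networks, because $32\beta\le c\sqrt N$.

*Expansion of the density.* Let
$$\theta(x)=\beta\big(\varphi(x)-q(\varphi)\big)\cdot\big(\nabla G(S)-\nabla G(\bar s)\big).$$
Then $q(\theta)=0$ and $|\theta|\le\Theta:=2\beta|S-\bar s|_1$. In particular, $1\le q(e^{-\theta})\le1+\frac12e^{\Theta}q(\theta^2)$. It follows that
$$\Big|\frac{e^{-\theta(x)}}{q(e^{-\theta})}-1+\theta(x)\Big|\le e^{2\Theta}\big(\theta(x)^2+q(\theta^2)\big).$$
By (15) and (16), $\sup_x\|\theta(x)\|_{16}\le C\sqrt{\epsilon/M}$ and $\|e^{2\Theta}\|_8\le C$. Hölder's inequality shows that the right side is $O_4(\epsilon/M)$. Finally, (15) replaces $\theta$ by its linear part with another error $O_4(\epsilon/M)$. ∎

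### A.2 Sharpness and the critical window (Sections 4.1 and 4.2)

Both proofs use the following monotonicity property. If $P^{(t)}\propto e^{-tZ}P$, then $\mathrm{TV}(P^{(t)},P)$ is nondecreasing in $t\ge0$. Indeed, it equals $\sup_u[P^{(t)}(Z\le u)-P(Z\le u)]$, and $P^{(t)}(Z\le u)$ is nondecreasing in $t$.

**Proof of the lower bound in Theorem 2.** Let $x=(x_0,x_1,\dots,x_n)$, and let $z_a$ be the $a$-th standard basis vector of $\mathbb R^n$. Take
$$h(x,z)=R\tanh(x_0)\tanh(x_{1:n}^\top z),\qquad\ell_a(u)=\frac L2u^2,\qquad r(x)=\frac\lambda2\|x\|^2.$$
Then $\gamma$ is standard Gaussian. Put $c_1=\mathbb E\tanh^2(\mathcal N(0,1))$. As $n\to\infty$, the law of large numbers gives, in $\gamma^{\otimes N}$-probability,
$$\frac N\lambda F_0(\rho_{\mathbf x})=\frac\beta{2N}\cdot\frac1n\sum_a\Big(\sum_i\tanh x^i_0\tanh x^i_a\Big)^2\longrightarrow\frac{c_1\beta}{2N}\sum_i\tanh^2x^i_0.$$

Let $q_t\propto e^{-t\tanh^2}\mathcal N(0,1)$, and set $t_1=c_1\beta/(2K)$ and $t_2=c_1\beta/(2N)$. By bounded convergence, the law of the outer weights $(x_0^i)_{i\le K}$ converges in total variation to $q_{t_1}^{\otimes K}$ under $P_K$, and to $q_{t_2}^{\otimes K}$ under $Q_{M,N}$. Our hypotheses give $t_2\le1/2$ and $t_2-t_1\ge t_2/2$.

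Under $q_{t_1}^{\otimes K}$, let $Z$ be the centered version of $K^{-1/2}\sum_i\tanh^2x_0^i$, and let $Z'$ be an independent copy. The variable $Z$ is sub-Gaussian with a universal constant, and its variance is at least $c$. By the Paley–Zygmund inequality, the event $\{|Z-Z'|\ge c,\ |Z|\le C,\ |Z'|\le C\}$ has probability at least $c$.

Put $t=\min\{1,\sqrt K(t_2-t_1)\}$. Monotonicity gives
$$\mathrm{TV}(q_{t_2}^{\otimes K},q_{t_1}^{\otimes K})\ge\frac{\mathbb E|e^{-tZ}-\mathbb Ee^{-tZ}|}{2\,\mathbb Ee^{-tZ}}\ge\frac{\mathbb E|e^{-tZ}-e^{-tZ'}|}{4\,\mathbb Ee^{-tZ}}\ge ct.$$
Since $t\ge c\min\{1,\beta\sqrt{M/N}\}$, a sufficiently large $n$ proves the claim. ∎

**Proof of Theorem 3.** For bounded features and a smooth convex loss, Theorem 3.1 of Sharrock et al. (2026), with zero amplitude, states in our notation that
$$\frac{d\nu^{(N)}}{d\mu_*}=1-\frac1N\big(\omega-\bar{\mathbf h}^\top\Gamma m\big)+O(N^{-2})\quad\text{in }L^\infty(\mu_*).$$
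Since $I-\Sigma\Gamma=(I+\Sigma A)^{-1}$, this gives $\nu(\bar{\mathbf h})=-\frac1N(I+\Sigma A)^{-1}m+O(N^{-2})$. Expanding the definition of $\hat\nu$, we get
$$\log\frac{d\hat\nu}{d\mu_*}=-\bar{\mathbf h}^\top A\,\nu(\bar{\mathbf h})+O(N^{-2})=\frac1N\bar{\mathbf h}^\top\Gamma m+O(N^{-2}).$$
Subtracting $\log(d\nu/d\mu_*)$ yields $w_N=\omega/N+O(N^{-2})$.

By Theorem 1, it remains to find the limit of $\mathrm{TV}(P_K^{w_N},P_K)$. Put
$$\eta_K=\sqrt K\rho_{\mathbf x}(\bar{\mathbf h}),\qquad Z_K=N\sqrt K\,(\rho_{\mathbf x}-\mu_*)(w_N).$$
Then $dP_K^{w_N}/dP_K\propto\exp(-\sqrt{M/N}\,Z_K)$. Under $\mu_*^{\otimes K}$, the pair $(\eta_K,Z_K)$ converges to a centered Gaussian pair $(\eta,Z)$ with the covariance of $(\bar{\mathbf h},\omega)$. By Hoeffding's lemma, each exponential moment of $Z_K$ is bounded uniformly in $M$ and $N$.

Since $\mu_*=\hat\mu_*$, the density of $P_K$ relative to $\mu_*^{\otimes K}$ is proportional to $\exp(-\frac K\lambda B_{F_0}(\rho_{\mathbf x},\mu_*))$, where $B_{F_0}$ is the Bregman divergence of $F_0$. This weight is a function of $\eta_K$ with values in $(0,1]$. It converges locally uniformly to $\exp(-\frac12\eta^\top A\eta)$.

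Under $P_K$, the pair therefore converges to the Gaussian law reweighted by this factor, and the exponential moments of $Z_K$ stay bounded. In the reweighted law, $\eta$ has covariance $\Sigma-\Sigma\Gamma\Sigma$, and $Z\sim\mathcal N(0,\sigma^2)$. Reweighting preserves null sets, so $\sigma>0$ whenever $\mu_*(\omega^2)>0$.

For $\varkappa<\infty$, uniform integrability now gives
$$\mathrm{TV}(P_K^{w_N},P_K)\to\tfrac12\,\mathbb E\big|e^{-\sqrt\varkappa Z-\varkappa\sigma^2/2}-1\big|=\operatorname{erf}\big(\sigma\sqrt{\varkappa/8}\big).$$
The case $\varkappa=\infty$ follows by monotonicity. ∎

### A.3 Training trajectories (Section 4.3)

**Proof of Theorem 4.** Put $g(u)=(\ell_a'(Ru_a)/(LR))_a$. Each coordinate has first and second derivatives bounded by $1$. The drift of a neuron $x$ in a network with normalized prediction $u$ is
$$b(x,u)=-\nabla r(x)-\frac{LR}n\sum_ag_a(u_a)\nabla_xh(x,z_a).$$

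Realize $\mathbb Q^T_{M,N}$ by drawing a uniform partition $\Pi$ of the $K$ labels into blocks of size $N$, and running (2) in each block. Let $s^i$ be the prediction of the block containing $i$. The average $S=\frac1K\sum_is^i$ is determined by the neurons alone. Write $\langle\cdot\rangle_t$ for expectation under the posterior $p_t$ of $\Pi$ given the paths up to time $t$.

In the filtration of the paths, neuron $i$ has drift $\langle b(X^i,s^i)\rangle_t$. This differs from the drift $b(X^i,S)$ of joint training by a bounded amount. Girsanov's theorem and exchangeability give
$$\mathrm{KL}(\mathbb Q^T_{M,N}\|\mathbb P^T_K)\le\frac{K(LRR')^2}{4\lambda}\int_0^T\mathbb E\,\big|\langle g(s^1)\rangle_t-g(S)\big|_1^2\,dt.\tag{17}$$

With $\Delta_k=g(s^1)-g(s^k)$, we decompose
$$g(s^1)-g(S)=\frac1K\sum_k\Delta_k+\Big(\frac1K\sum_kg(s^k)-g(S)\Big).\tag{18}$$
By Taylor's formula, the bracket has $|\cdot|_1$-norm at most $\frac1{2K}\sum_k|s^k-S|^2$, which is $O_2(D_T^2/N)$.

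To bound $\langle\Delta_k\rangle_t$, let $\Pi'$ be $\Pi$ with the labels $1$ and $k$ exchanged. Let $\Delta_k'$ be the value of $\Delta_k$ for $\Pi'$ and the same paths. The exchange swaps $s^1$ and $s^k$, up to errors of at most $2/N$ in each coordinate. Hence
$$|\Delta_k+\Delta_k'|_1\le4/N,\qquad|\Delta_k-\Delta'_k|_1\le2|s^1-s^k|+4/N.$$
Put $\Lambda=p_t(\Pi')/p_t(\Pi)$. Since $\Pi\mapsto\Pi'$ is an involution,
$$\langle\Delta_k\rangle_t=\frac12\langle\Delta_k+\Delta_k'\rangle_t+\frac12\Big\langle(\Delta_k-\Delta'_k)\,\frac{1-\Lambda}{1+\Lambda}\Big\rangle_t.\tag{19}$$

Given $\Pi$, the ratio $\Lambda$ is a Girsanov density $\exp(\mathcal M_t-\frac12[\mathcal M]_t)$. Apart from neurons $1$ and $k$, the exchange affects at most $2N-2$ neurons. It changes each of their drifts by at most $2LRR'/N$. Thus
$$[\mathcal M]_t\le\frac{C(LRR')^2}\lambda\int_0^t\Big(|s^1_v-s^k_v|^2+\frac1N\Big)dv=O_2(\tau D_T^2/N).$$
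By the Burkholder–Davis–Gundy inequality,
$$\Big|\frac{1-\Lambda}{1+\Lambda}\Big|\le\min\{1,|\log\Lambda|\}\le|\mathcal M_t|+[\mathcal M]_t^{1/2}=O_4\big(D_T\sqrt{\tau/N}\big).$$
Jensen's and Hölder's inequalities in (19) now give
$$|\langle\Delta_k\rangle_t|_1=O_2\big((1+\sqrt\tau D_T^2)/N\big).$$
Substituting into (18) and (17) bounds the relative entropy by $CK\tau(1+\tau)D_T^4/N^2$, as claimed.

Finally, we bound $D_T$ by the synchronous coupling of Sznitman (1991). Couple a run of width $N$ to independent copies $\bar X^i$ of the McKean–Vlasov limit, using the same initial values and Brownian motions. Put
$$e_t^2=\frac1N\sum_i\|X^i_t-\bar X^i_t\|^2,\qquad\zeta_t=\Big|\frac1N\sum_i\varphi(\bar X^i_t)-\mathbb E\varphi(\bar X_t^1)\Big|.$$
Independence gives $\|\zeta_t\|_4\le C/\sqrt N$. Since $b$ is Lipschitz, $e_t\le C'\int_0^t(e_v+\zeta_v)\,dv$. Also $|s_t-\mathbb E\varphi(\bar X^1_t)|\le(R'/R)e_t+\zeta_t$. Grönwall's inequality gives $D_T\le C'e^{C'T}$, after enlarging $C'$. ∎

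## B Additional Background Information

### B.1 Ensembles of particle systems

Chassagneux et al. (2022) analyze averages of independent particle systems through weak error expansions. Haji-Ali and Tempone (2018) and Szpruch and Tse (2019) couple one system with two systems of half its size for multilevel Monte Carlo. These works control prescribed smooth observables. The scale $M\asymp N$ is already visible there, as the point where a bias of order $1/N$ meets fluctuations of order $(MN)^{-1/2}$. Theorems 2–4 show that below this scale no measurable statistic separates the two procedures.

Dern et al. (2025) compare ensembles with a single large model for random feature regression, where the features are not trained. Ben Arous and Zeitouni (1999) prove asymptotic independence of $o(N)$ particles out of $N$. We are not aware of an earlier total variation comparison between merged and joint systems, or of an analogue of Theorem 1.

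### B.2 Origin of the techniques

Lemma 1(a) is the relation between conditional and proximal Gibbs distributions noted by Nitanda et al. (2025). The proof of Lemma 1(b) uses the discrete Bochner method of Boudou et al. (2006), with convexity playing the role it has in the diffusion argument of Wang (2024). For Ising models, Guo et al. (2026) obtain related spectral gap and concentration estimates by a different method.

Identities (4) and (19) are in the spirit of Stein's exchangeable pairs. Samples whose pairing has been forgotten are studied by Bai and Hsing (2005). A resolvent like the one in Lemma 3 appears in the asymptotic analysis of such samples by Harchaoui et al. (2024). Han and Niles-Weed (2024) compare shuffled independent variables with i.i.d. variables. In our problem the shuffled blocks are internally dependent, and the comparison law is itself interacting.
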